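# An Explicit Attitude Filter on SO(3) with Order-Optimal Time to Loss of Lock

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines, up to absolute constants, how long a filter can keep the attitude error below a given angle $\theta\in(0,\pi]$. The gyro noise is white, with an unknown time-variant covariance bounded by an unknown level $\sigma$. Constant reference vectors are measured in isotropic white noise of known intensity. A closed-form time $\mathcal T$ is given such that, when the gyro covariance is $\sigma\mathbf I$, every causal filter with continuous output loses lock in mean time at most $C\mathcal T$. Conversely, an explicit complementary filter whose gain decays like $1/\log t$, started well inside the tolerance, holds lock for mean time at least $c\mathcal T$ without any information on $\sigma$. The constants do not depend on the noise levels, the sensor geometry or $\theta$. The gyro bias is either known, or unknown and small, in which case the angular rate is also assumed bounded.

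## I. Introduction

An attitude filter combines a rate gyro with body-frame measurements of known directions. In low-cost units both kinds of sensor are noisy. A vehicle that relies on the estimate needs the error to stay within a tolerance for the whole mission, and a small average error does not ensure this.

The classical solutions are Kalman-type and particle filters [2], [3], to which Bayesian filters on $\mathbb{SO}(3)$ have been added [4]. The explicit complementary filter of Mahony, Hamel and Pflimlin [5] is much simpler, and its deterministic theory continues to develop [6], [7]. For noisy sensors, stationary error laws of invariant filters [8] and an intrinsic Cramér–Rao bound [9] are available. Neither describes the first large error.

Hashim, Brown and McIsaac [1] considered gyro noise whose covariance varies in time under an unknown bound. Aiming to keep the Rodrigues vector of the error bounded, they modified the potential function, used a gain that is singular at a half turn, and estimated the bound online. Their analysis takes the vector measurements to be exact, while their simulation makes them noisy. This raises two questions. How much boundedness survives when the vectors are noisy? What does ignorance of the covariance cost?

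The closest earlier work concerns scalar tracking. Viterbi [10] computed the mean time to lose lock of the first-order phase-locked loop, and exit-time optimal tracking was studied in [11]. Fischler and Schuss [12] argued by matched asymptotics that the infinite-dimensional minimum noise energy filter is optimal for small noise. Large gains over the phase-locked loop are reported in [12], [13].

The attitude problem has two further difficulties: the error can escape about a continuum of non-commuting axes, and the noise level needed for tuning is unknown. The following is proved for the model of Section III.

1. Under isotropic gyro noise, no causal filter with continuous output has mean lock time above $C\mathcal T$, where $\mathcal T$ is given in (4). In particular, its Rodrigues error vector blows up in finite time almost surely.
2. With known bias and a suitable initial error, one explicit complementary filter attains $c\mathcal T$ for all covariance bounds simultaneously. In the worst case over covariances, no other potential function, adaptation law or Bayesian computation with continuous output gains more than a constant factor.
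3. The same order is attained with a small unknown constant gyro bias and a bounded angular rate.

Section II fixes notation and Section III formulates the problem. Section IV proves the limit for all filters. Section V presents the filter and its analysis. Section VI gives examples, and Section VII concludes. The lemmas are proved in the appendices.

## II. Math Notation

The Euclidean norm is $|\cdot|$, the standard basis is $e_1,e_2,e_3$, and $[a]_\times b=a\times b$. The inverse of $[\cdot]_\times$ is $\mathbf{vex}$, and $\Phi(B)=\mathbf{vex}(\frac12(B-B^\top))$. The rotation angle of $R\in\mathbb{SO}(3)$ is $\angle R\in[0,\pi]$. The letters $c,C$ denote positive absolute constants that may change between occurrences. "Large" means larger than a suitable absolute constant.

A unit quaternion $(x,z)\in\mathbb R\times\mathbb R^3$ represents $R=\mathbf I+2x[z]_\times+2[z]_\times^2$. One has $1-\cos\angle R=2|z|^2$, and the Rodrigues vector is $z/x$. Write $\langle B\rangle=z^\top Bz$ and $J=x\mathbf I+[z]_\times$, so that $JJ^\top=\mathbf I-zz^\top$.

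The symbol $\circ$ marks Stratonovich integrals, and all other stochastic integrals are Itô integrals. If $dR=R[\circ d\eta]_\times$ and $\eta$ has quadratic variation $N\,dt$, then
$$dx=-\tfrac12z^\top d\eta-\tfrac18x\operatorname{Tr}N\,dt,\qquad dz=\tfrac12J\,d\eta-\tfrac18z\operatorname{Tr}N\,dt.\tag{1}$$
The Itô drift of a function $f$ of the state is denoted by $\mathcal Lf$.

## III. Problem Formulation

As in [1], the gyro reading $\Omega_m(t)$ is treated as a given input, here deterministic and locally bounded. The attitude and the measurements obey
$$dR=R[\circ d\omega]_\times,\qquad d\omega=(\Omega_m-b)\,dt-\mathcal Q(t)\,d\beta,\tag{2}$$
$$dy_i=R^\top v_i\,dt+r_i\,dw_i,\qquad i=1,\dots,n.\tag{3}$$
Here $\beta,w_1,\dots,w_n$ are independent standard Brownian motions in $\mathbb R^3$, and $b$ is a constant bias. The matrix $\mathcal Q$ is a measurable function of time with $\mathcal Q\mathcal Q^\top\le\sigma\mathbf I$, where $\sigma>0$. The vectors $v_i$ and the numbers $r_i>0$ are known, and at least two of the $v_i$ are non-collinear.

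Choose the inertial axes so that
$$M=\sum_i r_i^{-2}v_iv_i^\top=\operatorname{diag}(m_1,m_2,m_3),\qquad m_1\ge m_2\ge m_3.$$
Then $\bar M=\operatorname{Tr}\{M\}\mathbf I-M$ has diagonal entries $\lambda_1\le\lambda_2\le\lambda_3$, and $\lambda:=\lambda_1=m_2+m_3>0$.

**Definition 1.** A *filter* is a continuous $\mathbb{SO}(3)$-valued process $\hat R$ that depends causally on $y$. It may also use $R(0)$, all model parameters, and independent randomization.

**Definition 2.** Let $\tilde R=R\hat R^\top$ and $\theta\in(0,\pi]$. The *lock time* is $\tau=\inf\{t:\angle\tilde R(t)\ge\theta\}$.

For $\theta=\pi$, this is the time at which $\tilde R$ reaches the set $\operatorname{Tr}\tilde R=-1$ and its Rodrigues vector blows up. Define
$$h=1-\cos\theta,\quad U=h\sqrt{\lambda/\sigma},\quad \Lambda=\big(1+\sqrt{\lambda/\sigma}\,\sin^2\theta\big)^{1/2},\quad \gamma_j=1-\frac{\lambda}{\lambda_j},$$
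$$\boxed{\ \mathcal T=\frac{e^U-1}{\Lambda\sqrt{\sigma\lambda}}\prod_{j=2,3}\Big(\gamma_j+\frac1{1+U}\Big)^{1/2}\ }\tag{4}$$

Since $\Lambda^2\le1+2U$, the time $\mathcal T$ is comparable to $U/\sqrt{\sigma\lambda}=h/\sigma$ when $U$ is bounded. A change of time unit multiplies $\sigma,M,\Omega_m,b$ by a common factor and divides $\tau,\mathcal T$ by it.

## IV. Lock Time Limit for All Filters

**Theorem 1.** *Let $\mathcal Q=\sqrt\sigma\,\mathbf I$. Every filter satisfies*
$$\mathbb P\{\tau>t\}\le\exp(1-ct/\mathcal T)\quad\text{for all }t\ge0,\qquad \mathbb E[\tau]\le C\mathcal T.$$

The proof constructs many pairs of motions that the sensors cannot distinguish. The resulting two-point testing bounds are combined by the second moment method [14], in the manner of the double-sum method for Gaussian extremes [15].

**Proof.** Choose the time unit so that $\sigma\lambda=1$. Put $\kappa=\lambda=1/\sigma$, so that $U=\kappa h$ and $2U\le\kappa\theta^2\le CU$.

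It suffices to find $t_w>0$, depending only on $\kappa$ and $\theta$, such that for all filters, inputs and initial conditions
$$\mathbb P\{\tau\le t_w\}\ge c\,t_w/\mathcal T.\tag{5}$$
Indeed, (5) then applies to each successive window of length $t_w$, conditionally on the entire past. This gives $\mathbb P\{\tau>t\}\le(1-ct_w/\mathcal T)^{\lfloor t/t_w\rfloor}$, which implies the theorem.

*Step 1: one pair of motions.* Set $dB=-R\,d\beta$ and $dV_i=R\,dw_i$. By Lévy's theorem, $\xi=(B,V_1,\dots,V_n)$ is a standard Brownian motion, and
$$dR=R[\Omega_m-b]_\times dt+\kappa^{-1/2}[\circ dB]_\times R,\qquad dy_i=R^\top(v_i\,dt+r_i\,dV_i).$$
For a deterministic $g\in L^2$, let $\mathbb P_g$ be the law under which $\xi$ has drift $g$. Put
$$Z_g=\int g^\top d\xi-\|g\|^2,\qquad S_g=\{|Z_g|\le1\}.$$
Under $\mathbb P_g$, the variable $Z_g$ is centered Gaussian with variance $\|g\|^2$. The Cameron–Martin formula reads
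$$d\mathbb P/d\mathbb P_g=\exp(-\tfrac12\|g\|^2-Z_g).\tag{6}$$

Let $u$ be a unit vector. Let $\alpha$ be a nondecreasing Lipschitz function with $\alpha(0)=0$ and $\alpha(t_1)=\theta$, where $t_1\le t_w$. With $O=\exp(\alpha[u]_\times)$, define
$$g^\pm=\Big(\pm\sqrt\kappa\,\dot\alpha u,\ \Big(\frac{(O^{\pm2}-\mathbf I)v_i}{2r_i}\Big)_{i\le n}\Big)$$
on $[0,t_1]$, and $g^\pm=0$ afterwards. Then
$$\|g^\pm\|^2=\int_0^{t_1}\big(\kappa\dot\alpha^2+u^\top\bar Mu\,\sin^2\alpha\big)\,dt.\tag{7}$$

Under $\mathbb P_{g^\pm}$, put $X=O^{\mp1}R$. Remove the drift from $\xi$, and rotate its first block by $O^{\mp1}$ and its other blocks by $R^\top$. This yields a standard Brownian motion $(B',w')$ such that, on $[0,t_1]$,
$$dX=X[\Omega_m-b]_\times dt+\kappa^{-1/2}[\circ dB']_\times X,$$
$$dy_i=\tfrac12X^\top(O+O^{-1})v_i\,dt+r_i\,dw_i',$$
$$Z_{g^\pm}=\pm\Big(\sqrt\kappa\int_0^{t_1}\dot\alpha\,u^\top dB'+\sum_i\frac1{2r_i}\int_0^{t_1}\big(X^\top(O-O^{-1})v_i\big)^\top dw_i'\Big).$$
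Hence $(X,y,|Z_{g^\pm}|)$ has the same law for both signs.

No continuous path $\hat R$ keeps both errors $O^{\pm1}X\hat R^\top$ below the angle $\theta$ on $[0,t_1]$. Otherwise, lift both errors continuously to unit quaternions, from a common initial point with positive scalar part. Both lifts stay at spherical distance less than $\theta/2$ from the identity. But their mutual distance at $t_1$ is $\alpha(t_1)=\theta$, a contradiction.

Thus, for each $(X,y)$, the filter fails for at least one sign. With $F=\{\tau\le t_w\}$, equation (6) gives
$$\mathbb P(F\cap S_{g^+})+\mathbb P(F\cap S_{g^-})\ge\frac{c\,e^{-\|g^+\|^2/2}}{1+\|g^+\|}.\tag{8}$$

If $U$ is bounded, take $u=e_1$, $t_w=t_1=U$ and $\alpha$ linear. Then (7) is bounded, and (8) proves (5). From now on $U$ is large.

*Step 2: a family of pairs.* Let $\varphi$ solve
$$\dot\varphi=(\sin^2\varphi+1/\kappa)^{1/2},\qquad\varphi(0)=0,$$
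and define $L$ by $\varphi(L)=\theta$. Then
$$L\le C\sqrt U,\qquad \sqrt\kappa\,\dot\varphi(L)=\Lambda,\qquad \ddot\varphi=\sin\varphi\cos\varphi,\qquad|\ddot\varphi|\le\dot\varphi.$$
Let $\varphi(t_*)=\theta/4$. The function $\varphi+\kappa^{-1/2}$ grows by at most a factor $e$ per unit time, and $\kappa\theta^2$ is large. Therefore
$$2\le t_*\le L-1,\qquad\ddot\varphi\ge c\theta\ \text{ on }[t_*-2,t_*].\tag{9}$$

Take $t_w=2L+1$. Let $\mathcal A$ be the set of integer quadruples $(i,j,k_2,k_3)$ with
$$t_0:=\frac i{\sqrt U}\in[0,L],\qquad t_1:=\frac j{\Lambda^2}\in\Big[t_0+L,\ t_0+L+\frac1\Lambda\Big],$$
$$0\le k_l\le\min\{\sqrt U/2,\ (\lambda_l/\lambda-1)^{-1/2}\},\qquad l=2,3,$$
where $0^{-1/2}=\infty$. Counting, separately for $\gamma_l\le\frac12$ and $\gamma_l>\frac12$, gives
$$cL\sqrt U\,\Lambda\prod_{l=2,3}(\gamma_l+1/U)^{-1/2}\le|\mathcal A|\le U^C.\tag{10}$$

Each quadruple determines a pair as follows. The unit vector $u$ has $u_l=k_l/\sqrt U$ for $l=2,3$, and $u_1>0$. The function $\alpha$ vanishes until $t_0$ and equals $\varphi(t-t_0)$ until $t_0+L-1$. It then runs through the last time unit of $\varphi$ at a uniformly reduced speed, ending at $t_1$.

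By (7),
$$\tfrac12\|g^\pm\|^2=U+\frac\kappa2\int_0^{t_1}(\dot\alpha-\sin\alpha)^2dt+\frac{u^\top\bar Mu-\kappa}2\int_0^{t_1}\sin^2\alpha\,dt.$$
The last term is at most $2$, because $u^\top\bar Mu-\kappa\le2\kappa/U$ and $\int\sin^2\alpha\,dt\le2h$. For the middle term,
$$\kappa\int_0^L(\dot\varphi-\sin\varphi)^2dt\le\frac1\kappa\int_0^\pi(\sin^2\varphi+1/\kappa)^{-3/2}d\varphi\le C,$$
and the reduced speed contributes at most $C\kappa\dot\varphi(L)^2/\Lambda^2=C$. Hence
$$U\le\tfrac12\|g^\pm\|^2\le U+C.\tag{11}$$

*Step 3: separation.* Let $g,g'$ be two of the $2|\mathcal A|$ drifts. Only their first blocks are needed. Note that $u^\top u'\ge0$ and $\kappa\|\dot\alpha\|^2\ge U/2$. Opposite signs therefore give $\|g-g'\|^2\ge U/2$. For equal signs there are three bounds.

- *Axes.* One has $\|g-g'\|^2\ge\kappa\|\dot\alpha\|^2|u\times u'|^2\ge c|k-k'|^2$.
- *End times.* If $t_1<t_1'$, then on $(\max\{t_1,t_1'-1\},t_1')$ one has $g=0$ and $\sqrt\kappa\,\dot\alpha'\ge c\Lambda$. So $\|g-g'\|^2\ge c\min\{\Lambda^2,|j-j'|\}$.
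- *Start times.* Extended by zero, $\dot\varphi$ is nondecreasing on $(-\infty,t_*]$. If $t_0<t_0'$, then (9) gives $\dot\alpha-\dot\alpha'\ge c\theta\min\{1,t_0'-t_0\}$ on $t_0+[t_*-1,t_*]$. So $\|g-g'\|^2\ge c\min\{U,|i-i'|^2\}$.

Average these bounds. Sum first over $k'$, then over the at most $\Lambda+1$ values of $j'$ allowed for each $i'$, and then over $i'$. With the upper bound in (10), this gives
$$\sum_{g'}e^{-\|g-g'\|^2/8}\le C\quad\text{for every }g.\tag{12}$$

*Step 4: second moment.* Put $p_0=e^{-U}/\sqrt U$ and $\Delta=\|g-g'\|$. Write $g'=ag+g_\perp$ with $g_\perp$ orthogonal to $g$, so that $|a|\le C$ and $\|g_\perp\|\le\Delta$. On $S_g\cap S_{g'}$, (11) gives
$$\int g_\perp^\top d\xi=Z_{g'}-aZ_g+\tfrac12\big(\Delta^2+\|g'\|^2-\|g\|^2\big)\ge\tfrac12\Delta^2-C.$$
Under $\mathbb P_g$ the left side is centered Gaussian, has variance at most $\Delta^2$, and is independent of $Z_g$. By (6) and the Gaussian tail bound,
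$$\mathbb P(S_g\cap S_{g'})\le Cp_0e^{-\Delta^2/8}.$$

Let $\mathcal N=\sum_g\mathbf 1_{S_g}$. Equations (8) and (11) give $\mathbb E[\mathcal N\mathbf 1_F]\ge c|\mathcal A|p_0$, and (12) gives $\mathbb E[\mathcal N^2]\le C|\mathcal A|p_0$. By the Cauchy–Schwarz inequality and (10),
$$\mathbb P(F)\ge c|\mathcal A|p_0\ge cL/\mathcal T.$$
This proves (5). ∎

## V. Nonlinear Stochastic Filter on SO(3)

Define
$$f_1=\min\{m_1,\,2m_2+m_3\},\qquad D=\operatorname{diag}(f_1/m_1,1,1),\qquad a_i=Dv_i/r_i^2.$$
The matrix $D$ limits the weight of the most accurately measured direction. Consider the filter
$$d\hat R=\hat R[\circ d\hat\omega]_\times,\qquad d\hat\omega=(\Omega_m-\hat b)\,dt+k(t)\sum_i dy_i\times\hat R^\top a_i,\tag{13}$$
$$k(t)=\frac h{\ell(t)},\qquad\ell(t)=20+\log(1+\lambda ht),\tag{14}$$
where $\hat b$ is a progressively measurable bias estimate. Equation (13) has the structure of the explicit complementary filter [5]. Neither $\sigma$ nor $\mathcal Q$ appears in (13)–(14).

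The schedule resembles logarithmic cooling [16], but has a different reason. At time $t$ it applies the gain suited to the noise level whose best possible lock time is about $t$. For a much noisier gyro, lock cannot be guaranteed that long anyway. For a quieter gyro, this gain is still safe.

Let
$$A=\lambda^{-1}\operatorname{diag}(m_2+m_3,\ f_1+m_3,\ f_1+m_2),\qquad\Gamma=A-\mathbf I.$$
The diagonal entries of $\Gamma$ satisfy $\Gamma_1=0$, $\gamma_2\le\Gamma_2\le1$ and $\gamma_3\le\Gamma_3\le2$. Let $(x,z)$ be a continuous quaternion lift of $\tilde R$ with $x(0)>0$, and put $\chi=2|z|^2/h$. Lock is lost when $\chi$ reaches $1$.

**Lemma 1.** *In the time variable $s=\int_0^t\lambda k\,dt$,*
$$\begin{aligned}dz&=\big(-Az+\langle A\rangle z-\tfrac18z\operatorname{Tr}N+\tfrac12J\mathsf d\big)ds+\tfrac12J\,d\mathsf m,\\ dx&=\big(x\langle A\rangle-\tfrac18x\operatorname{Tr}N-\tfrac12z^\top\mathsf d\big)ds-\tfrac12z^\top d\mathsf m.\end{aligned}\tag{15}$$
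*Here $|\mathsf d|=|b-\hat b|/(\lambda k)$, and $\mathsf m$ is a continuous martingale with quadratic variation $N\,ds$, where $N\le\frac{\sigma}{\lambda k}\mathbf I+kA$.*

**Proof.** See Appendix A.

**Lemma 2.** *Let $\kappa>0$ be such that $u=\kappa h$ is large. Suppose that (15) holds with progressively measurable coefficients, and that*
$$N\le\kappa^{-1}\big(2\mathbf I+\tfrac32\Gamma\big),\qquad|\mathsf d|\le2\sqrt h/u^2,\qquad\chi(0)\le1-u^{-1/2}.$$
*Then, with probability at least $1/2$, one has $\chi<1$ for all $s\le c\mathcal S$, where*
$$\mathcal S=e^u(1+\kappa\sin^2\theta)^{-1/2}\prod_{j=2,3}(\Gamma_j+1/u)^{1/2}.$$

**Proof.** See Appendix B.

**Theorem 2.** *Consider the filter (13)–(14). Assume that $1-\cos\angle\tilde R(0)\le h/2$ and*
$$|b-\hat b(t)|\le\lambda h^{3/2}/\ell(t)^3\quad\text{for all }t,\tag{16}$$
*which holds in particular for $\hat b=b$. Then, for every $\sigma>0$ and every $\mathcal Q$ with $\mathcal Q\mathcal Q^\top\le\sigma\mathbf I$,*
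$$\mathbb P\{\tau\ge c\mathcal T\}\ge2/5.$$

**Proof.** From (15) and $h\chi=2-2x^2$,
$$h\,\mathcal L\chi=-4x^2\langle A\rangle+\tfrac12x^2\operatorname{Tr}N-\tfrac12\langle N\rangle+2xz^\top\mathsf d,\tag{17}$$
and $h\chi$ has quadratic variation $4x^2\langle N\rangle ds$. Put $\mathcal E=2\ell U^2/(U^2+\ell^2)$. Since $\sigma=\lambda h^2/U^2$, Lemma 1 gives
$$N\le\frac{2h}{\mathcal E}\mathbf I+\frac h\ell\Gamma\le\frac{2h}{\mathcal E}A,\qquad|\mathsf d|\le\frac{\sqrt h}{\ell^2},\qquad ds=\frac{\lambda h}\ell dt=\frac{e^{\ell-20}}\ell d\ell.\tag{18}$$

*Bounded $U$.* Before $\tau$, the drift of $\chi$ in the original time is at most $C\sigma(1+U^2)/h$. Hence
$$\mathbb P\{\tau\le t\}\le\tfrac12+C\sigma(1+U^2)t/h.$$
As $\mathcal T\le Ch/\sigma$, the claim follows. From now on $U$ is large.

*First period: $20\le\ell\le U-10\sqrt U$.* Define
$$p=1-\ell/U,\qquad\mu=\tfrac12(\mathcal E+\ell),\qquad\chi_*=1-p/8,$$
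and consider the potential function
$$V=\exp\big(\mu(\chi-\chi_*)\big).$$
Both $\mu$ and $\chi_*$ increase with time, so $\partial_sV\le0$ on $\{\chi\le\chi_*\}$. From $\ell(1+p)\le\mathcal E\le2\ell$ one obtains
$$\frac\mu{\mathcal E-\mu}\le1+\frac2p,\qquad\mu\chi_*\ge\ell+\frac{\ell p}4.\tag{19}$$

In this period $\ell p\ge10$. On $\{\chi\le\chi_*\}$ one has $x^2\ge1-\chi\ge p/8$, and thus $x\ell\ge5$. The contribution of $\mathsf d$ to $\mathcal LV/V$ is therefore at most $\sqrt2\mu x/\ell^2\le x^2\mu/\mathcal E$. Using (17), (18), $\operatorname{Tr}A\le6$ and $\langle A\rangle\ge h\chi/2$,
$$\mathcal LV\le x^2\frac\mu{\mathcal E}\big[7-2\chi(\mathcal E-\mu)\big]V.$$
The bracket is positive only if $\chi<3.5/(\mathcal E-\mu)$. By (19),
$$\mathcal LV\le7\exp(3.5+7/p-\ell-\ell p/4).$$

Now $V(0)\le e^{-7.5}$, and $V=1$ when $\chi=\chi_*$. The probability that $\chi$ reaches $\chi_*$ in this period is thus at most
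$$e^{-7.5}+7e^{-16.5}\int_{20}^{U-10\sqrt U}e^{7/p-\ell p/4}\,\frac{d\ell}\ell.$$
For $\ell\le U/2$ the exponent in the integral is at most $14-\ell/8$. For $\ell\ge U/2$ it is at most $-(U-\ell)/20$, because $Up^2\ge100$. The total is less than $1/10$. So, with probability at least $9/10$, lock is held throughout and the period ends with $\chi\le1-1.25/\sqrt U$.

*Second period: $|\ell-U|\le10\sqrt U$.* Here
$$U-\mathcal E=\frac{U(U-\ell)^2}{U^2+\ell^2}\le100.$$
By (18), the hypotheses of Lemma 2 hold during this period with $u=U-100$ and $\kappa=u/h$. The length of the period in the variable $s$ is at least $ce^{U+10\sqrt U}/U$, which exceeds $\mathcal S$. Hence lock is held for a further $s$-time $c\mathcal S$ with conditional probability at least $1/2$.

Finally, $dt\ge ds/(2\sqrt{\sigma\lambda})$ in this period, and $\mathcal S\ge c\sqrt{\sigma\lambda}\,\mathcal T$ because $\Gamma_j\ge\gamma_j$. Thus $\mathbb P\{\tau\ge c\mathcal T\}\ge9/20$. ∎

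Theorems 1 and 2 together give the minimax lock time.

**Corollary 1.** *If $b$ and $R(0)$ are known, then*
$$c\,\mathcal T\le\sup_{\text{filters}}\ \inf_{\mathcal Q\mathcal Q^\top\le\sigma\mathbf I}\mathbb E[\tau]\le C\,\mathcal T.$$
*The single filter (13)–(14) attains the lower bound for all $\sigma$.*

Condition (16) asks only for logarithmic convergence of the bias estimate, so a crude estimator meets it.

**Lemma 3.** *Assume $U\ge1$, $|\Omega_m|\le\lambda h$ and $|b|\le c\lambda h^{3/2}$. There is a causal estimate $\hat b$, using none of $b,\sigma,\mathcal Q$, for which (16) holds with probability at least $9/10$. It is zero for $t\le1/(\lambda h)$.*

**Proof.** See Appendix C.

**Theorem 3.** *Assume $|\Omega_m|\le\lambda h$, $|b|\le c\lambda h^{3/2}$ and $1-\cos\angle\tilde R(0)\le h/2$. With the estimate of Lemma 3, the filter (13)–(14) satisfies $\mathbb P\{\tau\ge c\mathcal T\}\ge3/10$ for every $\sigma>0$ and every $\mathcal Q$ with $\mathcal Q\mathcal Q^\top\le\sigma\mathbf I$.*

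**Proof.** Apply Theorem 2 to the process that equals $\hat b$ until the first violation of (16) and equals $b$ from then on. The two filters coincide until that violation. For $U\ge1$, a violation has probability at most $1/10$. For $U<1$ one has $c\mathcal T\le1/(\lambda h)$, and no violation occurs that early. ∎

## VI. Examples

Take unit reference vectors with a common noise intensity $r$, and let $\theta=\pi$, so that $U=2\sqrt{\lambda/\sigma}$. For a fixed geometry and $U\to\infty$, formula (4) gives the following optimal times to blow-up of the Rodrigues vector.

| Reference vectors | $\lambda$ | Order of $\sqrt{\sigma\lambda}\,\mathcal T$ |
|---|---|---|
| Two, at an angle $\phi\in(0,\pi/2)$ | $(1-\cos\phi)/r^2$ | $e^U$ |
| Two orthogonal | $1/r^2$ | $e^U/\sqrt U$ |
| Three orthogonal | $2/r^2$ | $e^U/U$ |

The geometry simulated in [1] is the first case, with $\cos\phi=1/\sqrt3$. In the three cases the least observable axes form a pair of points, a circle and a sphere. For a fixed $\theta<\pi$, each entry acquires a further factor $U^{-1/2}$, with $U=h\sqrt{\lambda/\sigma}$.

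## VII. Conclusion

With white noise on the gyro and on the vector measurements, the best worst-case mean lock time is given by (4), up to absolute constants. An explicit complementary filter with a logarithmic gain schedule attains it without knowing or estimating the gyro covariance. A small unknown constant bias does not change the order when the angular rate is bounded. The constants have not been optimized, and those produced by the proofs are too conservative for numerical certification. Drifting gyro bias and biased vector measurements are not covered.

## Appendix A: Proof of Lemma 1

Equations (2) and (13) give $d\tilde R=\tilde R[\circ d\eta]_\times$ with $d\eta=\hat R\circ d(\omega-\hat\omega)$. The Itô correction $\frac12\hat R\,(d\hat\omega\times(d\omega-d\hat\omega))$ vanishes, since $\beta$ is independent of $w$ and $d\hat\omega\times d\hat\omega=0$. Hence
$$d\eta=-\hat R(b-\hat b)dt-\hat R\mathcal Q\,d\beta-k\sum_i(\tilde R^\top v_i\,dt+r_i\hat R\,dw_i)\times a_i.$$

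One has $\sum_ia_iv_i^\top=DM$ and $\operatorname{Tr}\{DM\}\mathbf I-DM=\lambda A$. Inserting $\tilde R^\top=\mathbf I-2x[z]_\times+2[z]_\times^2$ gives
$$\sum_i\tilde R^\top v_i\times a_i=2\lambda(xAz-z\times Az)=2\lambda J^\top Az.$$
The covariance rate of $\eta$ is
$$\hat R\mathcal Q\mathcal Q^\top\hat R^\top+k^2\big(\operatorname{Tr}\{DMD\}\mathbf I-DMD\big)\le\sigma\mathbf I+k^2\lambda A,$$
because the diagonal matrices satisfy $DMD\le DM$. Substitution in (1) and the time change prove (15). ∎

## Appendix B: Proof of Lemma 2

Put $\Sigma=2\mathbf I+\frac32\Gamma$, $\varrho=\delta\sqrt h$ and $\epsilon=1/(\kappa\varrho^2)=1/(\delta^2u)$. The small absolute constant $\delta$ is fixed in Step 2, and the constants before that point do not depend on it. Afterwards $u$ is taken large.

*Step 1: a drift inequality.* Let $W$ be diagonal with $0\le W\le\mathbf I$. Put $P=\mathbf I-W$, let $p$ be the largest entry of $P$, and let $G=\exp(2\kappa\langle P\rangle)$. For $x\ge0$, (15) gives
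$$\frac{\mathcal LG}G\le4\kappa\big(\langle A\rangle\langle P\rangle-\langle PA\rangle\big)+2\kappa|\Sigma^{1/2}J^\top Pz|^2+\tfrac12\operatorname{Tr}\{PJ\Sigma J^\top\}+2\kappa|Pz||\mathsf d|.$$

Let $q=z\times Wz=Pz\times z$. Then
$$J^\top Pz=xPz+q,\qquad q^\top Pz=0,\qquad\langle A\rangle\langle P\rangle=|z|^2\langle PA\rangle+(z\times\Gamma z)^\top q.$$
Consequently, the first two terms above sum to $\kappa$ times
$$-2(1-|z|^2)\big\langle P(\tfrac12\Gamma+W\Sigma)\big\rangle+4(z\times\Gamma z)^\top q+6x\,q^\top\Gamma Pz+2q^\top\Sigma q.$$

The following bounds hold:
$$|q|^2\le2p|z|^2\langle W\rangle,\qquad(z\times\Gamma z)^\top q\le4p|z|^2\langle W\rangle,\qquad|\Gamma Pz|^2\le2\langle P\Gamma\rangle.$$
For $p\ge\frac12$, the first two follow from $|q|\le|z||Wz|$ and $(z\times\Gamma z)^\top q=|z|^2\langle\Gamma W\rangle-\langle\Gamma\rangle\langle W\rangle$. For $p<\frac12$, they follow from $|q|\le p|z|^2$ and $|z|^2\le2\langle W\rangle$. The third follows from $\Gamma P\le2\mathbf I$.

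Also, $\|J-\mathbf I\|\le2|z|$, $\kappa|\mathsf d|\le2/\sqrt h$ and $h\le2$. Therefore
$$\begin{aligned}\frac{\mathcal LG}G\le{}&-2\kappa\big\langle P(\tfrac12\Gamma+W\Sigma)\big\rangle+\tfrac12\operatorname{Tr}\{P\Sigma\}\\&+C\kappa|z|\langle P\Gamma\rangle+\frac{Cp|z|}{\sqrt h}\big(1+\kappa\langle W\rangle\big).\end{aligned}\tag{20}$$

*Step 2: leaving a small ball.* Start from $\kappa|z|^2\le2$, and let $\zeta$ be the first time at which $|z|=\varrho$. Define
$$H_W(z)=e^{2\kappa\langle\mathbf I-W\rangle}\prod_{j=1}^3\Big(W_j+\frac{\Gamma_j}{4\Sigma_j}\Big)^{1/2},\qquad\mathcal M=\sup\mathbb E\big[H_W(z_s)\mathbf 1_{s<\zeta}\big].$$
The supremum is over $s\ge0$ and diagonal $W$ with $\epsilon\mathbf I\le W\le\mathbf I$. It is finite, since $H_W$ is bounded.

From any such $W(0)$, solve the Riccati equation
$$\frac{dW}{da}=(\mathbf I-W)\big(\tfrac14\Gamma+W\Sigma\big).$$
The logarithmic derivative in $a$ of the product in $H_W$ is $\frac12\operatorname{Tr}\{P\Sigma\}$. Fix $s_0$ and put $a=s_0-s$. In $(\partial_s+\mathcal L)H_{W(a)}/H_{W(a)}$, the time derivative and the first line of (20) sum to $-\frac12\kappa\langle P\Gamma\rangle$. For small $\delta$ and $|z|\le\varrho$, this absorbs $C\kappa|z|\langle P\Gamma\rangle$. Only the last term of (20) remains.

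Each entry satisfies $W_j'\ge2W_j(1-W_j)$. So the smallest entry $W_{\min}=1-p$ obeys $p/W_{\min}\le e^{-2a}/\epsilon$, which implies
$$p|z|\le\varrho\,e^{-a}(\kappa\langle W\rangle)^{1/2}.$$
Hence, on $|z|\le\varrho$,
$$(\partial_s+\mathcal L)H_{W(a)}\le C\delta e^{-a}e^{\kappa\langle W(a)\rangle}H_{W(a)}\le C\delta e^{-a}H_{(W(a)+\epsilon\mathbf I)/2},$$
where the last inequality uses $\kappa\epsilon|z|^2\le1$. The matrix $(W(a)+\epsilon\mathbf I)/2$ again lies between $\epsilon\mathbf I$ and $\mathbf I$. Itô's formula up to $s_0\wedge\zeta$ now gives $\mathcal M\le C+C\delta\mathcal M$. Fix $\delta$ small enough that this yields $\mathcal M\le C$.

Taking $W=\epsilon\mathbf I$, and using $\epsilon\ge1/u$, gives
$$\mathbb E\big[e^{2\kappa|z_s|^2}\mathbf 1_{s<\zeta}\big]\le C\Pi,\qquad\Pi:=\sqrt u\prod_{j=2,3}(\Gamma_j+1/u)^{-1/2}.$$
For $W=0$, (20) gives $\mathcal LG\le CG$ on $|z|\le\varrho$. Therefore $e^{2\kappa\varrho^2}\mathbb P\{\zeta\le s\}\le e^4+Cs\Pi$, and so
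$$\mathbb P\{\zeta>\mathcal S_1\}\ge\tfrac12,\qquad\mathcal S_1:=c\,e^{2\kappa\varrho^2}/\Pi.\tag{21}$$
The same holds conditionally after any stopping time at which $\kappa|z|^2\le2$ and $x>0$.

*Step 3: reaching the threshold.* Consider the shell
$$2/\kappa\le|z|^2\le\tfrac h2(1-1/u).$$
In terms of $x$, it is an interval $[x_1,x_2]$ with $x_1^2=\cos^2(\theta/2)+1/(2\kappa)\ge1/u$. Define
$$\psi(x)=\int_x^{x_2}g(v)\,dv,\qquad g(v)=e^{2\kappa(1-v^2)}(1-v^2)^{-3}.$$
On the shell, $\psi''=-g'=x(4\kappa-6/|z|^2)g$, so that
$$\kappa xg\le-g'\le4\kappa xg.\tag{22}$$
Use $\langle N\rangle\le2\langle A\rangle/\kappa$, $\operatorname{Tr}N\le21/(2\kappa)$ and $\langle A\rangle\ge|z|^2$ in (15). This gives
$$\mathcal L\psi\le\frac g\kappa\Big[\Big(\frac{21}{16}-\frac32\Big)x+\frac1u\Big]\le0.$$
Thus, from $x$, the probability of reaching $x_1$ before $x_2$ is at most $\psi(x)/\psi(x_1)$.

By (22), $g\ge c\,g(x_1)$ on the interval of length $1/(\kappa x_1+\sqrt\kappa)$ starting at $x_1$. This interval lies in the shell, since $|z|^2$ changes by at most $3/\kappa$ on it. Hence
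$$\psi(x_1)\ge\frac{c\,e^uh^{-3}}{\kappa x_1+\sqrt\kappa}.$$
At $|z|=\varrho$, (22) gives $\psi\le2g/\kappa\le Ce^{2\kappa\varrho^2}h^{-3}/\kappa$. From there, the probability of reaching $x_1$ before $x_2$ is at most
$$p_1:=Ce^{2\kappa\varrho^2-u}\big(\cos^2(\theta/2)+1/\kappa\big)^{1/2}\le Ce^{-u/2}.$$
Since $u\,(\cos^2(\theta/2)+1/\kappa)=\frac12\kappa\sin^2\theta+h$, one has $\mathcal S_1/p_1\ge c\mathcal S$.

If the initial state of the lemma lies in the shell, then $\psi\le Ch^{-2}e^{u-\sqrt u}$ there, because $g$ is decreasing and $x_2-x\le h$. From that state, the probability of reaching $x_1$ before $x_2$ is at most $Cue^{-\sqrt u}$.

*Step 4: counting attempts.* An attempt begins at the first time that $\kappa|z|^2\le2$ after the preceding attempt, and ends when $|z|$ next equals $\varrho$. Only attempts before $x_1$ is reached are counted. By (21), each attempt lasts longer than $\mathcal S_1$ with conditional probability at least $1/2$. At most $1+s/\mathcal S_1$ such long attempts can begin by time $s$. So the expected number of all attempts begun by then is at most $2(1+s/\mathcal S_1)$. Consequently,
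$$\mathbb P\{x_1\text{ is reached by time }s\}\le Cue^{-\sqrt u}+2p_1(1+s/\mathcal S_1).$$
This is at most $1/2$ for $s=c\mathcal S$ and large $u$. ∎

## Appendix C: Proof of Lemma 3

Choose the time unit so that $\lambda h=1$. Then $|\Omega_m|\le1$, $|b|\le\sqrt h$, $\sigma\le h$, and $1/m_j\le2h$ for $j=1,2$. Let $\dot\Psi=\Psi[\Omega_m]_\times$ with $\Psi(0)=\mathbf I$, and put $X=\Psi R^\top$. Then
$$dX=\big([\Psi b]_\times dt+S\,dt+[\Psi\mathcal Q\,d\beta]_\times\big)X,$$
where $S$ is symmetric and $\|S\|\le\sigma$. Over a time $\Delta\le1$, the increment of $X$ has mean square at most $Ch\Delta$. Since $\Phi(S)=0$,
$$\Psi(t)^\top\Phi\big(X(t+\Delta)X(t)^\top\big)=\Delta b+\mathsf n_t+\mathsf r_t.\tag{23}$$
Here $\mathsf n_t$ has conditional mean zero given the past at $t$, $\mathbb E|\mathsf n_t|^2\le Ch\Delta$, and $\mathbb E|\mathsf r_t|^2\le Ch\Delta^3$.

For $j=1,2$, form
$$dY_j=m_j^{-1}\Psi\sum_ir_i^{-2}(v_i^\top e_j)\,dy_i=Xe_j\,dt+m_j^{-1/2}d\bar w_j.$$
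Because $M$ is diagonal, $\bar w_1,\bar w_2$ are independent standard Brownian motions. They are also independent of $R$. Define
$$z_j(t)=\Delta^{-3}\big(Y_j(t+\Delta^3)-Y_j(t)\big),\qquad Z(t)=[z_1,\ z_2,\ z_1\times z_2].$$
Given the path $R$, the matrices $Z(l\Delta)$, $l=0,1,\dots$, are independent and have variance at most $Ch\Delta^{-6}$. Their conditional means are bounded, and differ from $X(l\Delta)$ by at most $Ch\Delta^3$ in mean square.

For $\Delta=2^{-\nu}$, set
$$\hat b_\nu=\Delta^{14}\sum_{0\le l<\Delta^{-15}}\Psi(2l\Delta)^\top\Phi\big(Z((2l+1)\Delta)\,Z(2l\Delta)^\top\big).$$
This uses data up to time $T_\nu=2\Delta^{-14}$. Given $R$, the summands are independent with variance at most $Ch\Delta^{-12}$. The measurement noise therefore contributes at most $Ch\Delta$ to the mean square error. Replacing the conditional means by $X$ contributes at most $Ch\Delta$, and so do the two error terms in (23). Hence
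$$\mathbb E|\hat b_\nu-b|^2\le Ch\,2^{-\nu}.$$

Put $\hat b=\hat b_\nu$ on $[T_\nu,T_{\nu+1})$ for $\nu\ge\nu_0$, and $\hat b=0$ before $T_{\nu_0}$. On $[T_\nu,T_{\nu+1})$ one has $\ell\le C\nu$. By Chebyshev's inequality, (16) fails after $T_{\nu_0}$ with probability at most $C\sum_{\nu\ge\nu_0}\nu^62^{-\nu}$. This is below $1/10$ for a large absolute $\nu_0$. Before $T_{\nu_0}$, (16) holds provided $|b|\le\sqrt h/\ell(T_{\nu_0})^3$, which fixes the constant in the assumption on $b$. ∎
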